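# Worst-Case Near-Optimality of Dyadic Inverse Factors for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite matrix $\boldsymbol\Sigma$ has many inverse factors, that is, matrices $\mathbf P$ with $\mathbf P\mathbf P^\top=\boldsymbol\Sigma^{-1}$. Nested dissection with smallest balanced separators, followed by dyadic orthogonalization, produces a sparse one. We prove that, for every sparsity pattern, its number of nonzero entries is optimal in the worst case up to a factor polylogarithmic in the dimension. The lower bound covers factors that are non-triangular, rectangular, or accurate only to within a prescribed condition number. We prove a corresponding bound for approximate Cholesky factors in any ordering, with an additional loss of $\sqrt\Delta$ for patterns of maximum degree $\Delta$. Both results come from packing into the pattern an approximate null space whose dimension is nearly the separator size and whose nonzero vectors are all nearly dense. The hard matrices depend on the prescribed accuracy, and we do not bound their condition numbers.

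## 1. Introduction

Many computations with a large positive definite matrix $\boldsymbol\Sigma$, including inversion, least squares and the orthogonalization of a basis, come down to finding $\mathbf P$ such that
$$
\mathbf P^\top\boldsymbol\Sigma\mathbf P=\mathbf I. \tag{1}
$$
Then $\boldsymbol\Sigma^{-1}=\mathbf P\mathbf P^\top$, and $\boldsymbol\Sigma=\mathbf R^\top\mathbf R$ for $\mathbf R=\mathbf P^{-1}$. A solution of (1) can be multiplied on the right by any orthogonal matrix, so there is much freedom in which to look for a sparse one.

Kos, Podgórski and Wu [16] choose $\mathbf P$ in two steps. They permute $\boldsymbol\Sigma$ into dyadic form and then orthogonalize level by level, which is a reformulation of nested dissection [10, 18]. They argue that dyadic structure is fundamental to sparse factorization. This raises the converse question: is the structure necessary, or do some patterns always admit much sparser factors of another kind?

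The classical optimality results for nested dissection [1, 11, 18] compare it with other elimination orderings, as does the analysis of inverse factors through elimination trees [6]. They do not cover non-triangular solutions of (1), or the approximate factors used as preconditioners [4]. Approximation can matter greatly. Graph Laplacians, for example, have approximate Cholesky factors of nearly linear size regardless of their separators [17].

The closest earlier work is that of Kelner, Koehler, Meka and Rohatgi [13]. On every graph of treewidth $t$ they construct a polynomially conditioned precision matrix for which the preconditioned Lasso needs $\Omega(t^{1/20})$ samples. We take two ideas from them: a dense approximate null space forces dense preconditioners, and linear equations can carry values across one another in a grid. Their instance is placed in a single grid minor. That approach cannot answer our question, because the largest grid minor may have side $O(\sqrt{t/\log t})$ [22], and because it gives no control over how many vertices of the original graph a null vector occupies. For Euclidean lattices, local codes with optimal dimension and distance are known [3].

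Our main result is that, for every pattern, the dyadic inverse factor is within a polylogarithmic factor of the sparsest possible in the worst case, even among approximate factors. For patterns of bounded degree we prove the same for the Cholesky factor. The proof uses many grid minors of polylogarithmic size and joins them by short random walks. The decomposition behind this adapts ideas from disjoint-path routing [2, 7, 21], and the use of generic coefficients follows network coding [14].

The paper is organized as follows. Section 2 states the results. Section 3 reduces them to the existence of a certain subspace and treats block-tridiagonal matrices directly. Section 4 constructs the subspace. The cited tools and the more technical proofs are in the Appendix.

## 2. Dyadic matrices and the sparsity of their factors

Let $G=(V,E)$ be a graph with $d$ vertices. We write $\mathcal S(G)$ for the real symmetric matrices whose off-diagonal entries vanish outside $E$, and $\mathcal{PD}(G)$ for the positive definite ones. The number of nonzero entries is denoted by $\operatorname{nnz}$, and $\Gamma(U)$ is the set of neighbors of $U$ outside $U$. We put
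$$
\Lambda(d)=C(\log_2 2d)^C,
$$
where $C$ is an absolute constant that may differ between statements.

**Definition 2.1.** Let $\kappa\ge1$. A matrix $\mathbf P$ with $d$ rows and any number of columns is an *inverse $\kappa$-factor* of $\boldsymbol\Sigma$ if
$$
\boldsymbol\Sigma^{-1}\preceq\mathbf P\mathbf P^\top\preceq\kappa\boldsymbol\Sigma^{-1}.
$$
A square matrix $\mathbf R$ is a *Cholesky $\kappa$-factor* if it is upper triangular for some ordering of $V$ and $\boldsymbol\Sigma\preceq\mathbf R^\top\mathbf R\preceq\kappa\boldsymbol\Sigma$.

Exact factors correspond to $\kappa=1$. Up to scaling, a square $\mathbf P$ is an inverse $\kappa$-factor when $\mathbf P^\top\boldsymbol\Sigma\mathbf P$ has condition number at most $\kappa$.

For nonempty $U\subseteq V$, let $s(U)$ be the least size of $S_U$ in a partition $U=A\cup S_U\cup B$ with $|A|,|B|\le2|U|/3$ and no edge between $A$ and $B$. Choose such a smallest separator for $V$, and recurse on the nonempty sets among $A$ and $B$. We fix any dissection obtained in this way. It has $N\le1+\log_{3/2}d$ levels, and the sets on each level are disjoint.

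Listing each $U$ in the order $A,S_U,B$ puts every $\boldsymbol\Sigma\in\mathcal{PD}(G)$ into the irregular dyadic form of [16], with blocks of size at most $k=\max_Us(U)$. Orthogonalizing $A$ and $B$ before $S_U$ gives a solution of (1). The columns of $\mathbf P$ indexed by $S_U$ are supported in $U$, and the corresponding rows of $\mathbf R=\mathbf P^{-1}$ are supported in $S_U\cup\Gamma(U)$. Hence
$$
\operatorname{nnz}\mathbf P\le\operatorname{nd}(G):=\sum_U s(U)|U|,\qquad
\operatorname{nnz}\mathbf R\le\operatorname{ch}(G):=\sum_Us(U)\big(s(U)+|\Gamma(U)|\big),
$$
and each row of $\mathbf P$ has at most $Nk$ nonzero entries.

**Theorem 2.2.** *For every graph $G$ and every $\kappa\ge1$, there is a nonempty open set of matrices in $\mathcal{PD}(G)$ all of whose inverse $\kappa$-factors satisfy*
$$
\operatorname{nnz}\mathbf P\ge\operatorname{nd}(G)/\Lambda(d).
$$

**Theorem 2.3.** *For every graph $G$ with degrees at most $\Delta$, where $\Delta\ge1$, and every $\kappa\ge1$, there is a nonempty open set of matrices in $\mathcal{PD}(G)$ all of whose Cholesky $\kappa$-factors satisfy*
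$$
\operatorname{nnz}\mathbf R\ge\operatorname{ch}(G)/\big(\sqrt\Delta\,\Lambda(d)\big).
$$

The proof of Theorem 2.2 also shows that dyadic structure is necessary for sparse rows.

**Corollary 2.4.** *Fix $\kappa\ge 1$. If every $\boldsymbol\Sigma\in\mathcal{PD}(G)$ has an inverse $\kappa$-factor with at most $q$ nonzero entries per row, then the dyadic form above has block size $k\le q\Lambda(d)$.*

**Remark 1.** The factor, its pattern and its ordering may all depend on the entries of $\boldsymbol\Sigma$. Since the hard matrices form an open set, they include matrices whose pattern is exactly $G$. For the three-dimensional grid, the two theorems give $d^{5/3}$ and $d^{4/3}$ up to polylogarithmic factors.

## 3. Derivable subspaces and lower bounds

The following notion describes approximate null spaces that a pattern can support. It is a form of facial reduction [5].

**Definition 3.1.** A subspace $W\subseteq\mathbb R^V$ is *derivable in $G$* if there is a chain $\mathbb R^V=W_0\supseteq\dots\supseteq W_m=W$ with $W_i=W_{i-1}\cap\ker f_i$. Here $f_i$ is a linear form such that, for some $\mathbf A_i\in\mathcal S(G)$, we have $f_i(x)^2=x^\top\mathbf A_ix$ for all $x\in W_{i-1}$.

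Thus we may impose $x_u=0$, or $x_u=x_v$ along an edge. More generally, we may impose a linear equation among several quantities if, on the current subspace, every two of them are the values at the ends of some edge. Direct sums of derivable subspaces on disjoint vertex sets are derivable. A derivable subspace of a minor lifts to $G$, with vectors constant on the contracted sets and zero on deleted vertices.

A coordinate is *determined* by a set of other coordinates if, on $W$, it is a linear combination of them.

**Theorem 3.2.** *Let $G$ have $n$ vertices and let $s=s(V)\ge1$. There is a derivable subspace $W$ of dimension $r\ge s/\Lambda(n)$ with the following properties.*

*i) Every nonzero vector of $W$ has at least $n/\Lambda(n)$ nonzero entries.*

*ii) If $r\ge2$, then in every ordering of $V$ at least $r$ coordinates are determined by the later coordinates, but not by fewer than $r$ of them.*

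This theorem is proved in Section 4. Three lemmas connect it to factorization.

**Lemma 3.3.** *Let $W$ be derivable, with orthogonal projection $\boldsymbol\Pi$. There are $\boldsymbol\Sigma_t\in\mathcal{PD}(G)$ such that $\boldsymbol\Sigma_t^{-1}\to\boldsymbol\Pi$ and $x^\top\boldsymbol\Sigma_tx=\|x\|^2$ on $W$. They satisfy $\boldsymbol\Sigma_t^{-1}\succeq\boldsymbol\Pi$.*

*Proof.* For $\mathbb R^V$ take $\boldsymbol\Sigma_t=\mathbf I$. Suppose the sequence exists for $W$, and let $f,\mathbf A$ be the next step of the chain. For fixed $a>0$,
$$
\boldsymbol\Sigma_t^{-1/2}(\boldsymbol\Sigma_t+a\mathbf A)\boldsymbol\Sigma_t^{-1/2}\to\mathbf I+a\boldsymbol\Pi\mathbf A\boldsymbol\Pi\succ0 .
$$
So $\boldsymbol\Sigma_t+a\mathbf A$ is eventually positive definite, and its inverse tends to $\boldsymbol\Pi(\mathbf I+a\boldsymbol\Pi\mathbf A\boldsymbol\Pi)^{-1}\boldsymbol\Pi$. As $a\to\infty$, this tends to the projection onto $W\cap\ker f$, where the added form vanishes. A diagonal sequence completes the induction. Finally, $\|\boldsymbol\Sigma_t^{1/2}\boldsymbol\Pi\|\le1$ gives $\boldsymbol\Pi\preceq\boldsymbol\Sigma_t^{-1}$. ∎

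**Lemma 3.4.** *Let $\boldsymbol\Sigma$ be positive definite of size $n$. Suppose that $x^\top\boldsymbol\Sigma x\le\lambda\|x\|^2$ on a subspace of dimension $r\ge1$, and that $x^\top\boldsymbol\Sigma x\ge2\kappa n\lambda\|x\|^2$ whenever $\operatorname{nnz}x<m$. Then every inverse $\kappa$-factor has at least $r$ columns with at least $m$ nonzero entries.*

*Proof.* Since $\operatorname{tr}(\mathbf P^\top\boldsymbol\Sigma\mathbf P)\le\kappa n$, the columns with fewer than $m$ nonzero entries have total squared norm at most $1/(2\lambda)$. The other columns form a matrix $\mathbf P_1$ with $\mathbf P_1\mathbf P_1^\top\succeq\boldsymbol\Sigma^{-1}-\mathbf I/(2\lambda)$. The right-hand side has at least $r$ positive eigenvalues. ∎

**Lemma 3.5.** *In the setting of Lemma 3.3, the following holds for all large $t$ and every Cholesky $\kappa$-factor $\mathbf R$ of $\boldsymbol\Sigma_t$. If coordinate $i$ is determined by the later coordinates, then it is determined by those later coordinates that lie in the support of row $i$.*

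*Proof.* There are finitely many orderings and supports, so we may fix them. We have $\mathbf I\preceq\mathbf R\boldsymbol\Sigma_t^{-1}\mathbf R^\top\preceq\kappa\mathbf I$. If $\rho$ is row $i$ and $S$ is its support, then $\|\boldsymbol\Pi\rho\|^2\le\rho^\top\boldsymbol\Sigma_t^{-1}\rho\le\kappa$. Hence the distance from $\rho$ to $\mathbb R^S\cap W^\perp$ is bounded independently of $t$.

By assumption, some $z\in W^\perp$ has $z_i=1$ and no earlier nonzero entry. Write $z=\mathbf R^\top c$. Triangularity gives $c_i=1/\rho_i$, so
$$
\rho_i^{-2}\le\|c\|^2\le z^\top\boldsymbol\Sigma_t^{-1}z\to0.
$$
For large $t$, the vector of $\mathbb R^S\cap W^\perp$ nearest to $\rho$ therefore has a nonzero $i$th entry. ∎

*Proof of Theorem 2.2 and Corollary 2.4.* It suffices to find one hard matrix for each $\kappa$. Indeed, if $\boldsymbol\Sigma$ is hard for $4\kappa$, then every $\boldsymbol\Sigma'$ with $\boldsymbol\Sigma/2\prec\boldsymbol\Sigma'\prec2\boldsymbol\Sigma$ is hard for $\kappa$. The same applies to Theorem 2.3.

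Let $s(U)\ge1$, and apply Theorem 3.2 and Lemma 3.3 to $G[U]$. If unit vectors $x_t$ satisfy $x_t^\top\boldsymbol\Sigma_tx_t\le M$, then $x_tx_t^\top\preceq M\boldsymbol\Sigma_t^{-1}$, so their limit points lie in $W$. By i), the minimum of the form over unit vectors with fewer than $|U|/\Lambda(d)$ nonzero entries thus tends to infinity. Lemma 3.4 gives $\boldsymbol\Sigma_U$ all of whose inverse $\kappa$-factors have at least $s(U)|U|/\Lambda(d)^2$ nonzero entries.

Choose a level on which $\sum s(U)|U|\ge\operatorname{nd}(G)/N$. Let $\boldsymbol\Sigma$ be the direct sum of its matrices $\boldsymbol\Sigma_U$ and an identity matrix. The rows of $\mathbf P$ indexed by $U$ form an inverse $\kappa$-factor of $\boldsymbol\Sigma_U$, so the bounds add. For the corollary, use a single $U$ with $s(U)=k$ and average over its rows. ∎

*Proof of Theorem 2.3.* Let $M$ be the maximum over levels of $\sum s(U)^2$. Apply Lemma 3.5 to the direct sum of the subspaces of Theorem 3.2 on a maximizing level. The rows indexed by $U$ contain at least $r^2$ nonzero entries, where $r$ is the dimension for $U$. This follows from ii) if $r\ge2$, and from the diagonal if $r=1$. Thus $\operatorname{nnz}\mathbf R\ge M/\Lambda(d)^2$.

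We compare $M$ with $\operatorname{ch}(G)$ as in [1]. Fix two levels. For $U$ on the deeper one, with ancestor $U'$ on the other, put $b_U=|\Gamma(U)\cap S_{U'}|\le s(U')$. A vertex is adjacent to at most $\Delta$ of the sets $U$, so $\sum b_U^2\le\Delta M$. By Cauchy–Schwarz, $\sum s(U)b_U\le\sqrt\Delta M$. Summing over levels gives $\operatorname{ch}(G)\le N^2\sqrt\Delta M$. ∎

For block-tridiagonal matrices, the principal subclass in [16], the loss is only $2+o(1)$ as the height grows.

**Proposition 3.6.** *Let $d=k(2^N-1)$ and $\kappa\ge1$. Some positive definite block-tridiagonal matrix with block size $k$ has $\operatorname{nnz}\mathbf P\ge(N-1)dk/2$ for every inverse $\kappa$-factor. The regular dyadic factor has at most $Ndk$ nonzero entries.*

*Proof.* Split a $d\times k$ Vandermonde matrix with distinct nodes into square blocks $\mathbf M_i$. Let $v(i)$ be the exponent of $2$ in $i$, and take the form
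$$
\sum_{i=1}^{2^N-2}t^{-v(i)}\|\mathbf M_{i+1}^{-1}x_{i+1}-\mathbf M_i^{-1}x_i\|^2+t^{-N}\|x\|^2 .
$$
For $2\le l\le N$, the terms with $v(i)<l$ have a common null space of dimension $k2^{N-l}$. Its nonzero vectors have at least $k(2^l-2)$ nonzero entries. On unit vectors, the form is $O(t^{-l})$ in this space and $\Omega(t^{1-l})$ when there are fewer nonzero entries. For large $t$, Lemma 3.4 gives $k2^{N-l}$ columns of at least that size, for every $l$. Hence $\operatorname{nnz}\mathbf P\ge\sum_{l=2}^Nk2^{N-l}\cdot k2^{l-1}\ge(N-1)dk/2$. ∎

## 4. Packing a subspace into a sparsity pattern

We now prove Theorem 3.2. We first divide the graph into pieces inside which a few values can cross. We then embed a system of linear equations that inherits the connectivity of the graph and covers many of its vertices.

Put
$$
L=\lceil C_0\log_22n\rceil,\qquad\beta=L^{C_1},\qquad\ell=L^3,\qquad p=L/\beta,\qquad r=\lfloor s/\beta^4\rfloor .
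$$
The constant $C_1\ge100$ is fixed in the proof of Lemma 4.5. The constant $C_0$ is sufficiently large, and constants in $O(\cdot)$ do not depend on it.

If $s<\beta^5$, we take instead the one-dimensional space of vectors that are constant on a largest component and zero elsewhere. That component has more than $n/3$ vertices because $s\ge1$. From now on, $n\ge s\ge\beta^5$.

In a multigraph, $\bar X$ is the complement of $X$, $\partial X$ is the set of edges leaving $X$, and $e(X,Y)$ counts the edges between $X$ and $Y$. Lemmas 4.1–4.6 are proved in the Appendix.

### 4.1. Nodes and lanes

**Lemma 4.1.** *There is a multigraph $G_1$ with degrees at most $D=2L^2$ whose vertices are disjoint connected subsets of $G$, covering at least $2n/3$ vertices, and whose edges join sets adjacent in $G$. Let the mass $\mu(X)$ be the fraction of the covered vertices that lie in $X$. Every vertex of $G_1$ has mass at most $1/2$, and*
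$$
|\partial X|\ge s\min\{\mu(X),\mu(\bar X)\}\quad\text{for all }X\subseteq V(G_1). \tag{2}
$$

A set $K\subseteq V(G_1)$ is *linked* if $e(K_1,K_2)\ge L^{-1}\min_ie(K_i,\bar K)$ for every partition $K=K_1\cup K_2$.

**Lemma 4.2.** *The vertices of $G_1$ can be partitioned into connected linked sets $K$, called nodes, with $s\mu(K)\le|\partial K|\le\beta$. Let $H$ be obtained by contracting the nodes and deleting loops, and let $\operatorname{vol}$ denote the sum of degrees in $H$. The partition can be chosen so that*
$$
|\partial X|\ge\tfrac12\min\{\operatorname{vol}X,\operatorname{vol}\bar X,\beta\}\quad\text{for all }X\subseteq V(H). \tag{3}
$$

In particular, the total volume lies between $s$ and $n^2$.

We divide each node into connected sets called *lanes*. The volume of a subset of a node is the number of edges of $H$ ending in it. Put $g=\beta L^{-15}$. A node of degree less than $g$ is a single lane. In any other node, root a spanning tree, repeatedly cut off a lowest subtree of volume at least $g$, and attach the remainder to the last piece. The pieces have volume between $g$ and $(D+2)g$. Thus a node has at most $L^{15}$ lanes, and every lane $z$ satisfies
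$$
\operatorname{vol}z\le\beta L^{-12}. \tag{4}
$$
Let $G^*$ be the graph on the lanes in which two lanes are adjacent if they lie in the same node or are joined by an edge of $H$.

### 4.2. Clusters and links

For $Q\subseteq V(H)$, the *confined walk* is the lazy random walk on $H$ in which steps leaving $Q$ are rejected.

**Lemma 4.3.** *There is a nonempty family $\mathcal Q$ of disjoint sets of nodes, called clusters, each of volume at least $\beta$, with the following properties.*

*i) From any node, the simple random walk on $H$ reaches a cluster within $L$ steps with probability at least $1-n^{-3}$.*

*ii) From any node of a cluster $Q$, the confined walk is at $v\in Q$ after $\ell$ steps with probability at least $\deg v/(2\operatorname{vol}Q)$.*

For a directed edge $e=(u,v)$ of $H$, run independent simple random walks from $u$ and from $v$ until they are in a cluster. The reversed first walk, the edge $e$ and the second walk form the random *link* $o_e$. It is void if either walk needs more than $L$ steps. A link meets clusters only at its two ends.

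A *probe* from a node of a cluster consists of $\ell$ steps of the confined walk, followed by the choice of a lane in the last node with probability proportional to volume. A link or probe *occupies* the lanes containing the ends of the edges it traverses. A probe also occupies its final lane.

For a link $o$, let $\varphi_o(z)$ be the probability that lane $z$ is occupied by $o$ or by one of two independent probes from its ends. For a void link put $\varphi_o=0$. For $\mathcal X\subseteq\mathcal Q$, let $X(\mathcal X)$ be the set of nodes from which the first cluster reached belongs to $\mathcal X$ with probability at least $1/2$.

**Lemma 4.4.** *There is a family $\mathcal O$ of nonvoid links with the following properties.*

*i) For every $\mathcal X\subseteq\mathcal Q$, at least $p|\partial X(\mathcal X)|/20$ links start in $\mathcal X$ and end outside it.*

*ii) Each cluster $Q$ contains at most $6Lp\operatorname{vol}Q$ ends of links.*

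*iii) The nodes visited by the links have mass at least $p/4$.*

*iv) For each $o\in\mathcal O$, $\sum_{o'\in\mathcal O\setminus\{o\}}\langle\varphi_o,\varphi_{o'}\rangle\le1/L$.*

### 4.3. Local configurations

The graph $G^*$ need not be a minor of $G$. The next lemma shows that its additional edges can nevertheless be used in a derivation.

**Lemma 4.5.** *Let $K$ be a node of degree at least $g$. Let between $1$ and $L^{19}$ of its vertices be labeled, with equal labels within each lane, and associate a variable $y_a$ with each label $a$. One can assign to every vertex of $K$ either a variable $y_a$ or a crossing value $\sigma y_a+\tau y_b$, $a\ne b$, so that:*

*i) vertices labeled $a$ receive $y_a$;*

*ii) for distinct labels $a,b$, the ends of some edge receive $y_a$ and $y_b$;*

*iii) the vectors obtained as $y$ varies form a derivable subspace of $G_1[K]$.*

*The nonzero coefficients $\sigma,\tau$ can be chosen freely for each crossing value.*

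### 4.4. Global configuration

We define a directed graph $\vec F$. It has a vertex for each link in $\mathcal O$ and a vertex, called a *port*, for each end of each link. There are arcs from the starting port of a link to the link, and from the link to its final port. On the ports of each cluster we place an expander with absolute degree and expansion constants, and direct its edges both ways. We write $\Gamma^+(R)$ and $\Gamma^-(R)$ for the out-neighbors and in-neighbors of $R$ outside $R$.

Let $F$ be the undirected graph obtained by making each set $\{a\}\cup\Gamma^-(a)$ a clique. It has bounded degree and no isolated vertices. Each edge joins two ports of one cluster, or a link to a port in one of its end clusters.

**Lemma 4.6.** *There are disjoint connected sets $B_a$ in $G^*$, $a\in V(F)$, each with $O(\ell)$ lanes, such that $B_a$ and $B_b$ are adjacent whenever $ab\in E(F)$. The set of a port lies in its cluster. The set of a link contains all lanes occupied by that link.*

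For $R\subseteq V(F)$, let $\nu(R)$ be the mass of the nodes met by $\bigcup_{a\in R}B_a$. This function is monotone and subadditive, and $\nu(\{a\})=O(\ell\beta/s)$. Call $R$ *small* if $\nu(R)\le p/20$. Every set of at most $2r$ vertices is small. By Lemma 4.4 iii), four small sets cannot cover $V(F)$.

**Lemma 4.7.** *If $|\Gamma^+(R)|\le2r$, then $R$ or its complement is small.*

*Proof.* Let $\mathcal X$ consist of the clusters in which more than half of the ports belong to $R$, and put $X=X(\mathcal X)$. Call a port *misplaced* if it is outside $R$ and its cluster is in $\mathcal X$, or inside $R$ and its cluster is not in $\mathcal X$. By expansion, there are $O(r)$ misplaced ports.

A link leaving $\mathcal X$ has a misplaced port, or else the link or its final port lies in $\Gamma^+(R)$. There are therefore $O(r)$ such links, and Lemma 4.4 i) gives $|\partial X|=O(r/p)$.

We claim that, with $O(r/p)$ exceptions, $B_a$ lies in $X$ for $a\in R$ and in $\bar X$ for $a\notin R$. At most $|\partial X|$ of the disjoint connected sets $B_a$ meet both sides. Among the other vertices, an exceptional port is misplaced. An exceptional link outside $R$ starts in $\mathcal X$, so it lies in $\Gamma^+(R)$ or has a misplaced starting port. An exceptional link in $R$ ends outside $\mathcal X$, so its final port is misplaced or lies in $\Gamma^+(R)$. This proves the claim. By (2),
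$$
\min\{\nu(R),\nu(\bar R)\}\le\frac{|\partial X|}s+O\Big(\frac rp\cdot\frac{\ell\beta}s\Big)=O(L^2/\beta^2)\le p/20. \qquad∎
$$

### 4.5. The choice of free variables

For $J\subseteq V(F)$ define the submodular function
$$
\gamma_J(R)=|(R\cup\Gamma^+(R))\setminus J|-|R|=|\Gamma^+(R)|-|J\cap(R\cup\Gamma^+(R))|.
$$

**Lemma 4.8.** *There is a set $J$ of $r$ vertices such that $\gamma_J(R)\ge0$ for every small $R$.*

*Proof.* The inequality holds for $J=\emptyset$. Suppose it holds for some $J$ with $|J|<r$. Call a small set *tight* if $\gamma_J$ vanishes on it. Tight sets have at most $r$ out-neighbors.

The union of two tight sets is small by Lemma 4.7, since its complement cannot be small. It is then tight by submodularity. Thus there is a largest tight set $R^*$. The small sets $R^*$ and $\Gamma^+(R^*)\cup J$ do not cover $V(F)$. Adding an uncovered vertex to $J$ leaves $\gamma_J$ unchanged on tight sets and lowers it by at most one elsewhere. ∎

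**Lemma 4.9.** *Let the nonzero entries of a matrix be algebraically independent. If a $j$-dimensional subspace of its kernel has joint support $R$, then at most $|R|-j$ rows have a nonzero entry in $R$.*

*Proof.* Restricted to $R$, these rows have rank at most $|R|-j$, so it suffices to show that they are independent. Suppose $T$ is a minimal dependent set of them. Ranks equal matching numbers here, so Hall's theorem shows that $T$ meets at most $|T|-1$ columns. Its rank is $|T|-1$. The subspace therefore vanishes on those columns, contrary to the definition of $R$. ∎

*Proof of Theorem 3.2.* **The subspace.** Select a spanning tree of each $B_a$, and one edge of $G^*$ for each edge of $F$. In each lane of $B_a$, give the label $a$ to one vertex and to the ends of all selected edges of $H$. A node receives $O(L^{15}\ell)\le L^{19}$ labeled vertices.

Apply Lemma 4.5 to the labeled nodes of degree at least $g$. Make the other labeled nodes constant, and set everything else to zero. Then impose equality along the selected edges of $H$ inside each $B_a$. The result is a derivable subspace parametrized by $y\in\mathbb R^{V(F)}$. For each edge $ab$ of $F$, the values $y_a,y_b$ appear at the ends of an edge of $G$. We may therefore impose
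$$
y_a=\sum_{b\in\Gamma^-(a)}h_{ab}\,y_b,\qquad a\notin J, \tag{5}
$$
with $J$ from Lemma 4.8. Let $W$ be the resulting subspace.

Choose all $h_{ab}$ and all crossing coefficients algebraically independent. Extend $\vec F$ by a vertex for each crossing value, with arcs from its two inputs, and extend (5) by its defining equation. After a generic scaling of rows, Lemma 4.9 applies to both systems. Both have full row rank, so $\dim W=r$. Each coordinate of $W$ is zero or a variable of the extended system, and every variable occurs.

**Property i).** Let $y\ne0$ solve (5) and have support $R$. Lemma 4.9 gives $\gamma_J(R)<0$. So $R$ is not small and $|\Gamma^+(R)|<r$. By Lemma 4.7, the zero set of $y$ is small. The same inequality in the extended system shows that fewer than $r$ crossing values vanish while having a nonzero input.

The nodes on which the vector has no zero entry thus have mass at least $p/4-p/20-r\beta/s\ge p/10$. They contain at least $n/\beta$ vertices of $G$.

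**Property ii).** Read the coordinates from last to first, and list the $m$ variables of the extended system in order of first appearance. Exactly $r$ of them are not determined by their predecessors. Call a variable *cheap* if it is determined by fewer than $r$ predecessors. If ii) fails, all but at most $2r$ variables are cheap.

Every linear relation is a unique combination of the equations. Suppose that $j$ independent relations involve only a set $T$ of variables and together use the set $Z$ of equations. Lemma 4.9, applied to the transpose of the columns outside $T$, gives $|(Z\cup\Gamma^-(Z))\setminus T|\le|Z|-j$. Hence
$$
|\Gamma^-(Z)|\le|T|-j. \tag{6}
$$
If the $i$th variable is cheap, let $Z_i$ be the set of equations used by a relation witnessing this. Otherwise let $Z_i=\emptyset$. Put $Z^{(t)}=\bigcup_{i\le t}Z_i$. The witnessing relations are independent by triangularity. So (6) gives $|\Gamma^-(Z_i)|<r$ and $|\Gamma^-(Z^{(t)})|\le2r$, and $Z^{(m)}$ misses at most $2r$ vertices. Discard the crossing vertices from all these sets. The three statements remain true, since crossing vertices have no outgoing arcs.

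For any one of these sets $Z$, let $R=V(F)\setminus(Z\cup\Gamma^-(Z))$. Then $\Gamma^+(R)\subseteq\Gamma^-(Z)$, so $Z$ or $R$ is small by Lemma 4.7. For $Z=Z_i$ we have $J\cap Z=\emptyset$. If $R$ were small, then $\gamma_J(R)\ge0$ would give
$$
r=|J|\le|J\cap(R\cup\Gamma^+(R))|+|\Gamma^-(Z)\setminus\Gamma^+(R)|\le|\Gamma^-(Z)|<r .
$$
Thus every $Z_i$ is small.

By induction, every $Z^{(t)}$ is small. Otherwise, at the first failure, $Z^{(t-1)}$, $Z_t$, $\Gamma^-(Z^{(t)})$ and the corresponding $R$ would be four small sets covering $V(F)$. But now both $Z^{(m)}$ and its complement are small, a contradiction. ∎

## 5. Conclusions

For every sparsity pattern, the worst-case size of an inverse factor is determined by balanced separators up to polylogarithmic factors. Neither giving up triangularity nor allowing a fixed approximation error changes this. For bounded-degree patterns, approximate Cholesky factorization likewise gains at most a polylogarithmic factor over exact elimination in the worst case. A guarantee of substantially sparser factors of these kinds must therefore use information about the entries, such as diagonal dominance or conditioning.

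The exponent in $\Lambda$ is large, and we have not optimized it. The bounds concern a single explicitly stored factor, and do not apply to products of several sparse factors. We leave open whether $\sqrt\Delta$ can be removed from Theorem 2.3, and whether the hard matrices can be polynomially conditioned.

## Appendix A. Additional technical results

A *separation* of a graph is a pair $(A,B)$ of sets covering its vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. The connected sets representing the vertices of a minor are its *branch sets*. Besides Cheeger's inequality and the usual Chernoff bounds, we use the following results.

**(T1)** [9] Suppose that, in a graph with $m\ge2$ vertices, $|\Gamma(X)|\ge h|X|$ whenever $|X|\le m/2$, where $0<h\le1$. Then $\Omega(h/(m\log m))$ units of flow can be sent simultaneously between all pairs of vertices, with at most one unit through each vertex.

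**(T2)** [12] A weighted graph with at most $n$ vertices and minimum cut at least $\lambda>0$ has at most $n^{2t}$ cuts of weight at most $t\lambda$, for every integer $t\ge1$.

**(T3)** [8] For an absolute constant $c$ and all $m\ge2$, treewidth at least $m^c$ forces an $m\times m$ grid minor.

**(T4)** [19, statement 2.1] Let $1\le j\le m$. Suppose a graph has a grid minor of side at least $(j+1)(m+2j)$ and a set $S$ of $j$ vertices. Suppose no separation $(A,B)$ of order less than $j$ has $S\subseteq A$ and all branch sets of a row in $B$. Then there is an $m\times m$ grid minor in which each of the first $j$ branch sets of the first column contains a vertex of $S$.

**(T5)** [20] Suppose each of finitely many events has probability at most $1/8$ and is mutually independent of all the others except a collection of total probability at most $1/4$. Then with positive probability none occurs.

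We use two particular forms of the Chernoff bound. A sum of independent variables in $[0,M]$ with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t/M}$. For adapted indicators, the probability that their conditional means sum to at least $a$ while they sum to at most $a/2$ is at most $e^{-a/8}$.

*Proof of Lemma 4.1.* Let $A$ be maximal subject to $|A|\le2n/3$ and $|\Gamma(A)|\le s|A|/n$. Since $|\Gamma(A)|<s$, the set $U=V\setminus(A\cup\Gamma(A))$ has more than $2n/3$ vertices. If $X\subseteq U$ and $|X|\le|U|/2$, then $|A\cup X|\le2n/3$. By maximality, $X$ has at least $s|X|/n$ neighbors in $U\setminus X$.

Apply (T1) to $G[U]$, and let $w_e$ be half the flow on $e$. Weighted degrees are at most $1$, and
$$
w(\partial X)\ge\psi\min\{\mu(X),\mu(\bar X)\},\qquad\psi=2s/L.
$$
Partition $U$ into as few connected parts $Y$ as possible with $w(\partial Y)\le2$ and $\mu(Y)\le1/2$. Each part has mass at most $w(\partial Y)/\psi\le1/4$. Call it light if $w(\partial Y)\le1$, and heavy otherwise. By minimality, no two light parts are adjacent.

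Merge each light part into a random neighbor, chosen independently with probability proportional to the weight between them. For a heavy part, the boundary weights of the parts merged into it have total mean at most $2$ and increments at most $1$. So for some outcome, the boundary weights of the constituents of every merged set sum to at most $L$. Its mass is then at most $L/\psi\le1/2$.

Every cut between merged sets has weight greater than $1$. Indeed, a component of the side of smaller mass is a heavy part or a union of at least two parts, and in the latter case minimality applies.

Replace each edge $e$ between merged sets by an independent Poisson number of copies, with mean $Lw_e$. A cut of weight in $[t,t+1]$ deviates from its mean by more than a factor of $2$ with probability at most $2e^{-Lt/8}$. By (T2), for some outcome no cut does. This gives the degree bound and (2). ∎

*Proof of Lemma 4.2.* Call $K$ admissible if it is linked, $|\partial K|\le\beta$ and $\mu(K)\le1/2$. Singletons are admissible. Admissible sets are connected because $G_1$ is connected, and they satisfy $s\mu(K)\le|\partial K|$ by (2). Choose a partition into admissible sets minimizing $\sum|\partial K|$.

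Let $X$ be a nonempty union of nodes with $\mu(X)\le1/2$ and $|\partial X|\le\beta$. Split it repeatedly along partitions violating linkedness. Consider a piece with boundary $b=b_1+b_2$, where $b_1\le b_2$, that is split along $e<b_1/L$ edges. The new boundaries satisfy $b_1+e\le3b/4$ and $b_2+e\le b$. For $\Phi(b)=b(1+\log_nb)$ it follows that
$$
\Phi(b_1+e)+\Phi(b_2+e)\le\Phi(b)+4e-b_1\log_n(4/3)\le\Phi(b).
$$
We end with admissible sets of total boundary at most $\Phi(|\partial X|)\le2|\partial X|$. By minimality, $\operatorname{vol}X\le2|\partial X|$. Applying this to the side of smaller mass of a cut proves (3). ∎

*Proof of Lemma 4.3.* Call $Q$ expanding if $e(Y,Q\setminus Y)\ge L^{-1}\min\{\operatorname{vol}Y,\operatorname{vol}(Q\setminus Y)\}$ for all $Y\subseteq Q$. Let $\mathcal Q$ be a maximal family of disjoint expanding sets of volume at least $\beta$. The confined walk has spectral gap at least $1/(8L^2)$, and $\operatorname{vol}Q\le n^2$. This gives ii).

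Let $X$ avoid all clusters, and split it along violating cuts until every piece is expanding. Charge each cut to its side of smaller volume. At most $L^{-1}\log_2(n^2)\operatorname{vol}X\le\operatorname{vol}X/8$ edges are cut. By maximality, each piece has volume less than $\beta$, so by (3) its boundary is at least half its volume. Summing gives $|\partial X|\ge\operatorname{vol}X/4$.

In particular, $\mathcal Q\ne\emptyset$. By the Dirichlet form of Cheeger's inequality, the walk killed on the clusters has spectral radius at most $31/32$. It survives $L$ steps with probability at most $n(31/32)^L\le n^{-3}$. ∎

*Proof of Lemma 4.4.* The degree measure is stationary. Summed over all directed edges $e$, the probability that $o_e$ occupies a lane $z$ is therefore $O(L)\operatorname{vol}z$, and the expected number of ends at a node $v$ is at most $2(L+1)\deg v$. Stationarity of the confined walk then gives $\sum_e\mathbb E\varphi_{o_e}(z)=O(L\ell)\operatorname{vol}z$. Since $\sum_z\varphi_o(z)=O(\ell)$, (4) yields, for every fixed link $o$,
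$$
\sum_e\mathbb E\langle\varphi_o,\varphi_{o_e}\rangle\le\beta L^{-4}. \tag{7}
$$
Say that two links *conflict* if their inner product exceeds $L^{-2}$. By Markov's inequality,
$$
\sum_e\Pr(o_e\text{ conflicts with }o)\le\beta L^{-2}. \tag{8}
$$
Go through the directed edges in a fixed order, and independently draw each $o_e$ with probability $p$. Keep a drawn link if it is nonvoid and conflicts with no earlier drawn link.

For i), let $w(\mathcal X)=\sum_e\Pr(o_e\text{ starts in }\mathcal X\text{ and ends outside it})$. By reversal of edges, this is the cut function of a weighted graph on $\mathcal Q$. Every edge leaving $X=X(\mathcal X)$ contributes at least $1/5$. For nonempty proper $\mathcal X$, (3) thus gives $w=w(\mathcal X)\ge|\partial X|/5\ge\beta/10$. The other cases are trivial.

Let $b(o)$ be the part of the sum defining $w$ that comes from links conflicting with $o$. By (8), $b(o)\le\beta L^{-2}$. By (8) and symmetry, the sum of $b(o)$ over drawn links has mean at most $pw\beta L^{-2}=w/L$. It exceeds $w/2$ with probability at most $2^{-wL^2/(2\beta)}$.

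If it does not exceed $w/2$, the conditional probabilities of keeping a link that leaves $\mathcal X$ sum to at least $pw/2$. Hence fewer than $pw/4$ such links are kept with probability at most $2e^{-Lw/(16\beta)}$. By (T2), i) fails with probability at most $n^{-3}$.

For ii), the number of drawn ends in $Q$ has mean at most $3Lp\operatorname{vol}Q$, and $Lp\operatorname{vol}Q\ge L^2$. For iv), condition on one drawn link and truncate its inner products with the other drawn links at $L^{-2}$. This changes nothing between kept links. By (7), the truncated sum has mean at most $L^{-3}$, so it exceeds $1/L$ with probability at most $2^{-L}$. Chernoff and union bounds show that ii) and iv) each fail with probability at most $n^{-3}$.

Finally, (8) shows that each $o_e$ is kept with probability at least $p/2$. Each node is therefore visited with probability at least $p/2$. As the total mass is $1$, iii) holds with probability at least $p/4>3n^{-3}$. Some outcome has all four properties. ∎

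*Proof of Lemma 4.5.* Put $\theta=L^{23}$. All boundaries below are taken in $G_1$.

*A grid that small cuts cannot isolate.* Partition $K$ into sets, called cells, of boundary at most $\theta$, minimizing the total boundary. We may take the cells connected. We claim that a set $X\subseteq K$ with $|\partial X|\le\theta$ contains at most $\theta$ cells.

For any cell $Y$,
$$
|\partial(X\setminus Y)|+|\partial(Y\setminus X)|\le|\partial X|+|\partial Y|.
$$
So, for each cell lying partly in $X$, we can remove the overlap from one of the two sets without increasing its boundary. Then replace the cells inside $X$ by the resulting set. If there were more than $\theta$ of them, the total boundary would decrease. This proves the claim.

Contract the cells, and let $t$ be the treewidth of the resulting graph. Deleting at most $t+1$ cells leaves two nonadjacent groups, each incident with at most two thirds of $\partial K$. Linkedness gives
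$$
L(t+1)\theta\ge g/3-(t+1)\theta,
$$
so $t+1\ge L^{C_1-40}$. We fix $C_1$ so that (T3) gives a grid minor of side $L^{63}$ whose branch sets are unions of cells.

*Connecting the labels.* If $(A,B)$ is a separation of $G_1[K]$ of order at most $L^{19}$, then $e(A,B\setminus A)\le L^{19}D$. Linkedness gives
$$
\min\{|\partial A|,|\partial B|\}\le(L+1)L^{19}D\le\theta. \tag{9}
$$
Let $Z$ be the set of labeled vertices. Choose a separation of least order with $Z\subseteq A$ and $|\partial A|\le\theta$. Since $(Z,K)$ qualifies, $S=A\cap B$ has size $j\le L^{19}$.

At most $\theta+j$ branch sets meet $A$, so some subgrid of side $L^{39}$ avoids $A$. Suppose a separation $(A',B')$ of $G_1[B]$ of order less than $j$ had $S\subseteq A'$ and a row of this subgrid in $B'$. Then $|\partial B'|>\theta$ by the claim. By (9), $(A\cup A',B')$ would contradict the choice of $(A,B)$.

No lane lies in $A$, since lanes have volume at least $g>\theta$. Hence every component of the intersection of a lane with $A$ meets $S$, and in particular $j\ge1$. By (T4), $G_1[B]$ has a grid minor of side $5j$ in which the first $j$ branch sets of the first column contain one vertex of $S$ each. Extend the label of each labeled lane to its intersection with $A$. Give any remaining vertex of $S$ one of the existing labels.

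*Crossings.* In this grid, let path $i$ start at $(i,1)$ and follow row $i$ to column $3(j+1-i)$. It then follows that column to row $j+3(j+1-i)$, and follows that row to the last column. Every two paths cross exactly once. The $3\times3$ squares around the crossings are disjoint and meet no third path. Each path takes the label of its vertex in $S$.

Where the two labels agree, give the crossing the same variable. Where they are $a\ne b$, give its center the value $\sigma y_a+\tau y_b$, and attach each corner of the square to an adjacent arm. The center $u$ and the four arms then form a wheel. Impose equality on each branch set, along the paths away from these centers, between corners and their arms, and on the components of the labeled lanes in $A$.

Call the arms $a_1,b_1,a_2,b_2$ in cyclic order. The equations
$$
x_u=\sigma x_{a_1}+\tau x_{b_1},\qquad x_u=\sigma x_{a_2}+\tau x_{b_1},\qquad x_u=\sigma x_{a_1}+\tau x_{b_2}
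$$
are supported on triangles, and they force $x_{a_1}=x_{a_2}$ and $x_{b_1}=x_{b_2}$. Each label now carries one free value, and any two labels are adjacent in a wheel. Finally, let the remaining vertices of the connected set $K$ successively copy a neighbor. ∎

*Proof of Lemma 4.6.* We use a random embedding of a subdivision, as in [15]. Subdivide every edge of $F$ twice to obtain $F'$, and assign the new vertices to the cluster of a port on that edge. Place each vertex other than a link independently in a lane of its cluster, with probability proportional to volume. Place each link on all the lanes it occupies.

For an edge $ab$ of $F'$, where $b$ is not a link, run a probe from the node of $a$, conditioned to finish in the lane of $b$. If $a$ is a link, start from an end of it in the cluster of $b$. The *piece* of $ab$ consists of the lanes of the probe, of $a$ and of $b$. It is connected in $G^*$ and has $O(\ell)$ lanes. By Lemma 4.3 ii), the law of the probe, averaged over the position of $b$, is at most twice that of an unconditioned probe.

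For two edges of $F'$ without a common end, the pieces are independent. Let the associated bad event be that they intersect. If the edges are incident with links $o$ and $o'$, its probability is at most $4\langle\varphi_o,\varphi_{o'}\rangle$.

A piece in $Q$ whose edge is not incident with a link contains a given lane $z$ with probability $O(\ell)\operatorname{vol}z/\operatorname{vol}Q$. By (4), it meets an independent piece with probability $O(\ell^2\beta L^{-12}/\operatorname{vol}Q)$. Only $O(Lp\operatorname{vol}Q)$ pieces can enter $Q$, and the product of these bounds is $O(L^{-4})$. Together with Lemma 4.4 iv), this shows that the bad events involving any one edge have total probability $O(1/L)$. Since $F'$ has bounded degree, (T5) gives an outcome with no bad event.

For $a\in V(F)$, let $B_a$ be the union of the pieces at $a$. These sets are connected and disjoint. The middle piece of an edge $ab$ of $F$ meets $B_a$ and $B_b$, and meets no other such set and no other middle piece. Take a shortest path in it from $B_a$ to $B_b$, and add its interior to $B_a$. The resulting sets have the required properties. ∎
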